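\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage{cleveref}
\allowdisplaybreaks

\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\cO{\mathcal{O}}
\def\ba{\bm{a}}
\def\bff{\bm{f}}
\def\bx{\bm{x}}
\def\bxs{\bm{x}_{\star}}
\def\by{\bm{y}}
\def\dist{\mathrm{dist}}
\def\rank{\mathrm{rank}}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\Crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\title{Ill-conditioned Direction Finding Is NP-hard to Approximate,\\ Even from an Exact Low-rank Hankel Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
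\maketitle

\begin{abstract}
Low-rank Hankel methods relax direction-of-arrival and line spectral estimation by letting the nodes of the signal leave the unit circle. The relaxed problem has fast solvers whose convergence rate does not depend on the condition number. This paper shows that the original problem behaves differently. Given $n$ samples within $\varepsilon$ of a sum of $r$ undamped sinusoids, it is NP-hard to fit them within $2^{n^C}\varepsilon$ by $r+r^{1-\delta}$ undamped sinusoids, for all fixed $C,\delta>0$. This holds even if the Hankel matrix of the data has rank exactly $r$ and its $r$-th singular value is exponentially larger than $\varepsilon$. Under white Gaussian noise, counting and locating the sources both exhibit exponential statistical--computational gaps, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same construction shows that the real Waring rank of a binary form is NP-hard to compute. Conversely, a randomized algorithm with $\cO(nr^2)$ operations and one polynomial root-finding step returns $2r$ undamped sinusoids, with a stability factor that depends only on $n$ and $r$.
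\end{abstract}

\section{Introduction}
Array processing, radar and spectral analysis all require the decomposition of a sampled signal into a few sinusoids. In Direction of Arrival (DOA) estimation, a uniform linear array with half-wavelength spacing responds to a source at angle $\theta$ with the vector
\[
\ba(\zeta)=[1,\zeta,\cdots,\zeta^{n-1}]^\top,\qquad \zeta=e^{-\pi\imath\sin\theta}.
\]
The signals produced by at most $r$ sources form the set
\begin{equation}\label{eq:model}
\cS_r=\Big\{\sum_{i=1}^r c_i\ba(\zeta_i)~:~c_i\in\C,\ |\zeta_i|=1\Big\}.
\end{equation}
We call the $\zeta_i$ \emph{nodes}. Nodes on the unit circle are called \emph{directions}.

Let $\cH\bx=[x_{j+k}]$ be the $\lceil n/2\rceil\times(\lfloor n/2\rfloor+1)$ Hankel matrix of $\bx$. Every $\bx\in\cS_r$ satisfies $\rank(\cH\bx)\le r$, and Hankel methods keep only this constraint. When sources are close, the condition number $\kappa=\sigma_1(\cH\bx)/\sigma_r(\cH\bx)$ is typically large. Cai, Huang, Lu and You \cite{hsnld} take three sources at $87^\circ$, $87.1^\circ$ and $87.3^\circ$ as their motivating example, and give a Hankel recovery algorithm, HSNLD, whose convergence rate is free of $\kappa$.

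The application, however, asks for directions. The nodes of a rank-$r$ Hankel estimate are complex numbers, and projecting them onto the circle can destroy the fit when they are clustered. This leaves the following question:
\begin{quote}
Can an efficient algorithm return $r$ \emph{directions} that explain the data up to a multiple of the noise level, where the multiple does not depend on the conditioning?
\end{quote}
We prove that the answer is no unless $\mathrm{P}=\mathrm{NP}$, even for exponentially large multiples and even after the Hankel problem has been solved perfectly. We also prove that the answer becomes yes, with an exponential multiple, if $2r$ directions are allowed.

\subsection{Assumptions}
We observe $\bff\in\C^n$ in full, under one of two noise models. Missing entries and outliers can only make the problem harder.

\begin{assumption}[Bounded noise]\label{amp:bounded}
There is $\bxs\in\cS_r$ with $\|\bff-\bxs\|_2\le\varepsilon$, where $r$ and $\varepsilon>0$ are known.
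\end{assumption}

\begin{assumption}[White noise]\label{amp:gauss}
$\bff=\bxs+\nu\bm{w}$, where $\bm{w}\sim\mathcal{CN}(\bm0,\bm{I}_n)$ and $\nu>0$ is known.
\end{assumption}

No separation of the directions and no bound on the amplitudes is assumed. The hardness results are stated for Turing machines with rational inputs written in binary. Under \Cref{amp:gauss}, an algorithm reads polynomially many digits of $\bff$. The algorithmic result counts exact operations, as is customary for Prony-type methods.

\subsection{Notation}
Vectors and matrices are bold, signal entries are indexed from $0$, and $\imath=\sqrt{-1}$. We write $\sigma_k$ for the $k$-th singular value and $\dist$ for the Euclidean distance to a set. For a polynomial $p$, its coefficients are $p_k$, and $\|p\|_1,\|p\|_2$ are norms of the coefficient vector. A nonzero real polynomial is \emph{real-rooted} if all of its roots are real. The \emph{matching distance} between two lists of $r$ directions is the largest angle between paired entries, minimized over pairings.

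A signal acts on polynomials of degree less than $n$ by $\bx(p)=\sum_t x_tp_t$. In particular, $\ba(\zeta)$ acts as evaluation at $\zeta$. For $\deg p=k<n$ we set
\[
p\star\bx=\big[\bx(\zeta^tp)\big]_{t=0}^{n-1-k}.
\]
Then $\|p\star\bx\|_2\le\|p\|_1\|\bx\|_2$ and $(pq)\star\bx=p\star(q\star\bx)$. Constants in $\cO(\cdot)$ are absolute, except that they may depend on the parameters $C,\delta$ fixed in a statement.

\subsection{Related work and contributions}
Hankel recovery has convex \cite{chenchi} and non-convex \cite{hsgd,hsnld,lrip} solvers with guarantees. Their rank constraint does not force the nodes onto the circle. Formulations that do force this include the atomic $\ell_0$ norm \cite{tang} and the Hankel--Toeplitz model \cite{wu}; a recent analysis of the latter \cite{ht} assumes incoherence. Directions separated by a sufficiently large multiple of $1/n$ can be recovered efficiently \cite{cfg,moitra}. For clustered directions, \cite{bgy,esprit} study the accuracy attainable as a function of the separation. Akinshin, Goldman and Yomdin \cite{agy} show that stronger noise leaves a cluster undetermined along the varieties on which its first moments are constant. Our construction uses this viewpoint. Fourier interpolation algorithms \cite{ckps,sswz,ccsw}, which work with continuous-time samples, need no separation but may return many more than $r$ frequencies.

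Sparse approximation is hard when the dictionary is part of the input \cite{natarajan,fkt}, and Zhang, Wainwright and Jordan \cite{zwj} turn such hardness into a lower bound for regression with Gaussian noise. Reed--Solomon decoding is hard when the evaluation points are part of the input \cite{gv,cm}. From \cite{cm} we borrow the encoding of a subset sum as the sum of the roots of a polynomial. In \eqref{eq:model}, however, the dictionary is fixed and continuous, so the data alone must create the discrete choices.

A closely related quantity is the Waring rank of a form $F$ of degree $d$, the least number of $d$-th powers of linear forms whose span contains $F$. For binary forms over $\C$, it is computed by Sylvester's algorithm \cite{cs}. Over $\mathbb{R}$ its geometry is more complicated \cite{co,blekherman}. The hardness results for tensor rank in \cite{hl,shitov} let the number of variables grow. We know of no earlier hardness result for two variables.

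The contributions of this paper are as follows.
\begin{enumerate}[(i)]
\item Fitting $r$ directions is NP-hard to approximate within $2^{n^C}$, even with $r^{1-\delta}$ spare directions and an exactly rank-$r$ Hankel input (\Cref{thm:main}).
\item The obstruction persists in the statistical model. Under white noise, no efficient method counts or locates the sources within an exponential factor of what the data permit, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (\Cref{thm:gauss}).
\item The real Waring rank of a binary form and the atomic $\ell_0$ norm of a fully observed signal are NP-hard to compute (\Cref{thm:exact}).
\item With $2r$ directions, both the operation count and the stability factor can be made independent of $\kappa$ (\Cref{thm:alg}).
\end{enumerate}

\section{Proposed method}\label{sec:method}
We describe the reduction first and the algorithm second.

\medskip\noindent\textbf{A binary choice from real-rootedness.}
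The monic real cubics that take the value $8\imath$ at $\imath$ form the line
\[
s^3+9s+\theta(s^2+1),\qquad\theta\in\mathbb{R}.
\]
The discriminant along this line is $-4(\theta^2-27)^2$. Hence only two members are real-rooted, namely $(s-\sqrt3)^3$ and $(s+\sqrt3)^3$. One interpolation condition at a complex point thus forces three real roots to choose a side together. We place $m$ small copies of this device on the real line and prescribe the sum of all the roots.

\medskip\noindent\textbf{Encoding subset sum.}
An instance consists of positive integers $b_1,\dots,b_m$, with $m\ge2$ and $A=\sum_jb_j$, and an integer $b$ with $|b|\le A$. A \emph{solution} is $\chi\in\{\pm1\}^m$ with $\sum_j\chi_jb_j=b$. Solvability is NP-complete, being \textsc{Subset Sum} in signed form.

Given an integer $G\ge1$, put
\[
K=100AG,\qquad E=K^m,\qquad \eta=E^{-C_0},\qquad \eta_j=b_j\eta,
\]
where $C_0$ is a large absolute integer. Choose a rational $\alpha>0$ with $\cO(\log K)$ bits such that $\xi:=\sqrt{\alpha^2-3}\in[1/K,\,1.5/K]$. For $1\le j\le m$, define
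\[
z_j=j+\imath\eta_j,\qquad P_j=\prod_{k\ne j}(j-k)^3,\qquad v(z_j)=(8+2\xi^2)\,\imath\,\eta_j^3P_j,\qquad v(\bar z_j)=\overline{v(z_j)}.
\]
Let $Z=\{z_j,\bar z_j\}_{j=1}^m$, and set
\[
g(s)=\prod_{z\in Z}(s-z),\qquad S=3\sum_{j=1}^m j+3\alpha\eta b .
\]
A monic real polynomial $q$ of degree $3m$ is \emph{admissible} if $q=v$ on $Z$ and its roots sum to $S$. Finally, let $d=5m$, and define a linear functional on polynomials of degree at most $d$ by
\begin{equation}\label{eq:Lambda}
\Lambda(h)=h_{d-1}+\big(S+m(m+1)\big)h_d-\sum_{z\in Z}\frac{h(z)}{g'(z)v(z)}.
\end{equation}
Its moments $\Lambda(s^k)$ are rational and computable in polynomial time. We will show that $\Lambda$ is a combination of $3m$ real point evaluations exactly when the instance is solvable. To obtain array data, we shrink $\Lambda$ to a tiny arc of the circle. The moments of order above $d$ then fall below the noise level.

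\medskip\noindent\textbf{Recovery with twice as many directions.}
\Cref{alg} first fits $r$ complex nodes. It draws the annihilating polynomial at random from those compatible with the data, which keeps its roots sufficiently far apart. It then finds a polynomial of degree $2r$, with all roots on the circle, that is small at these nodes.

\begin{algorithm}[h]
\caption{Randomized Prony method with doubled directions}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bff\in\C^n$, $r<n/2$, $\varepsilon>0$.
\State Let $\bm{Y}$ be the $(n-r)\times(r+1)$ Hankel matrix of $\bff$. Draw the coefficients of a polynomial $q$ from $\mathcal{CN}\big(\bm0,(\bm{I}+\varepsilon^{-2}\bm{Y}^*\bm{Y})^{-1}\big)$, and compute its roots $\zeta_1,\dots,\zeta_r$.
\State Fit $\tilde\bx=\sum_ic_i\ba(\zeta_i)$ to $\bff$ by least squares. Set $\hat\zeta_i=\zeta_i/|\zeta_i|$ and $W_i=|c_i|\max(1,|\zeta_i|)^{n-2r}$.
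\State Using \Cref{lem:dp}, choose integers $k_j\ge0$ with $\sum_jk_j=r$ that approximately minimize
\[
\Psi(\bm k)=\max_i\,W_i\prod_j|\zeta_i-\hat\zeta_j|^{2k_j}.
\]
\State For each $j$, pick $2k_j$ directions within distance $\min_i|\zeta_i-\hat\zeta_i|/(4r)$ of $\hat\zeta_j$, keeping all $2r$ directions distinct.
\State \textbf{Output:} the least squares fit $\hat\bx\in\cS_{2r}$ to $\bff$ with these directions.
\end{algorithmic}
\end{algorithm}

The doubling is suggested by the Brian\c{c}on--Skoda theorem \cite{bs}: in two variables, the square of a germ dominated by the generators of an ideal belongs to that ideal. Our proof does not use this theorem.

\section{Theoretical results}
The following proposition collects the properties of the reduction. The parameter $M$ is the number of copies of the cluster, and $G$ is the gap.

\begin{proposition}\label{prop:red}
Take a subset sum instance and integers $M,G\ge1$. Let $r=3mM$ and $n\ge100r^3$. In time polynomial in $n$ and $\log(AG)$, one can compute $\by\in\Q[\imath]^n$ and a rational $\varepsilon>0$ with the following properties.
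\begin{enumerate}[(a)]
\item $\rank(\cH\by)=r$ and $\sigma_r(\cH\by)\ge G\varepsilon$. The condition number of $\cH\by$ and the ratio $\|\by\|_2/\varepsilon$ are both at most $\exp\big(\cO(m^2\log n+m^3\log(AG))\big)$.
\item Some signal in $\cS_{2r}$ is within $\varepsilon$ of $\by$. If the instance is solvable, so is some signal in $\cS_r$.
\item If some signal in $\cS_{r+M-1}$ is within $G\varepsilon$ of $\by$, then the instance is solvable.
\item Suppose $M=1$ and the solution is unique. There is $\beta_0>0$ such that the direction lists of all signals in $\cS_r$ within $G\varepsilon$ of $\by$ are within matching distance $\beta_0$ of one another. From any list within $G\beta_0$ of one of them, the solution can be computed in polynomial time.
\end{enumerate}
\end{proposition}
\begin{proof}
See \Cref{sec:pfred}.
\end{proof}

\subsection{Bounded noise}
\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$ and an integer $C\ge1$. Given $\bff\in\Q[\imath]^n$, an integer $r\le n^\delta$ and a rational $\varepsilon>0$, it is NP-hard to distinguish between
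\begin{itemize}
\item \textnormal{Yes:} some $\bxs\in\cS_r$ has $\|\bff-\bxs\|_2\le\varepsilon$;
\item \textnormal{No:} $\dist\big(\bff,\cS_{\lfloor r+r^{1-\delta}\rfloor}\big)\ge2^{n^C}\varepsilon$.
\end{itemize}
This remains true under the promise that $\rank(\cH\bff)=r$ and $\sigma_r(\cH\bff)\ge2^{n^C}\varepsilon$.
\end{theorem}

Under the Exponential Time Hypothesis (ETH), a quasi-polynomial condition number is already enough.

\begin{corollary}\label{cor:eth}
Assume ETH and fix an integer $C\ge1$.
\begin{enumerate}[(a)]
\item No algorithm with running time $2^{o(r)}$ times a polynomial in the input length distinguishes the Yes case from $\dist(\bff,\cS_r)\ge2^{n^C}\varepsilon$.
\item No polynomial-time algorithm distinguishes the Yes case from $\dist\big(\bff,\cS_{\lfloor r+r/\log^3r\rfloor}\big)\ge n^C\varepsilon$. This holds even if $\cH\bff$ has rank $r$ and both $\kappa$ and $\|\bff\|_2/\varepsilon$ are at most $\exp(\cO(\log^8n))$.
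\end{enumerate}
\end{corollary}
\begin{proof}
Both statements are proved, together with \Cref{thm:main}, in \Cref{sec:pfhard}.
\end{proof}

\subsection{White noise}
Under \Cref{amp:gauss}, $\|\bff-\bxs\|_2\le2\nu\sqrt n$ with probability at least $1-e^{-n}$. For $\bxs$ with exactly $r$ sources, define its \emph{resolution} $\beta(\bxs,\nu)$ as the supremum of the matching distance between its directions and those of a signal $\bx\in\cS_r$ with $\|\bx-\bxs\|_2\le4\nu\sqrt n$. The supremum runs over all representations of $\bx$ as in \eqref{eq:model}. An exhaustive search for an $\bx\in\cS_r$ with $\|\bff-\bx\|_2\le2\nu\sqrt n$ therefore locates the sources to accuracy $\beta(\bxs,\nu)$, with probability at least $1-e^{-n}$.

\begin{theorem}\label{thm:gauss}
Fix $\delta\in(0,1)$ and an integer $C\ge1$, and suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under \Cref{amp:gauss}, no randomized polynomial-time algorithm with input $(\bff,r,\nu)$ performs either of the following tasks with probability $2/3$ on all instances.
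\begin{enumerate}[(a)]
\item \textnormal{Counting:} distinguish $\bxs\in\cS_r$ from $\bxs\in\cS_{2r}$ with $\dist\big(\bxs,\cS_{\lfloor r+r^{1-\delta}\rfloor}\big)\ge2^{n^C}\nu$.
\item \textnormal{Locating:} for $\bxs$ with exactly $r$ sources, estimate the directions within matching distance $2^{n^C}\beta(\bxs,\nu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \Cref{sec:pfhard}.
\end{proof}

For $n\ge4$, the same exhaustive search also solves task (a) with probability at least $1-e^{-n}$. Both obstructions are therefore purely computational.

\subsection{Exact data}
\begin{theorem}\label{thm:exact}
The following problems are NP-hard.
\begin{enumerate}[(a)]
\item Given a binary form $F\in\Q[X,Y]$ by its full coefficient list, and an integer $r$, decide whether its real Waring rank is at most $r$.
\item Given $\bx\in\Q[\imath]^n$ and an integer $r$, decide whether $\bx\in\cS_r$.
\end{enumerate}
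\end{theorem}
\begin{proof}
See \Cref{sec:pfhard}.
\end{proof}

The instances in (b) have $r>n/2$, which is outside the range of Prony's method. In \Cref{thm:main}, clustering and noise reproduce this situation with $r\ll n$.

\subsection{Recovery with \texorpdfstring{$2r$}{2r} directions}
\begin{theorem}\label{thm:alg}
Suppose \Cref{amp:bounded} holds with $1\le r<n/2$. \Cref{alg} uses $\cO(nr^2)$ operations, $r+1$ Gaussian samples and the roots of one polynomial of degree $r$. With probability at least $0.7$, its output $\hat\bx\in\cS_{2r}$ satisfies
\[
\|\hat\bx-\bxs\|_2\le(c_0n)^{6r}\varepsilon,
\]
where $c_0$ is an absolute constant. The intermediate signal $\tilde\bx$, which has $r$ complex nodes, satisfies the same bound.
\end{theorem}
\begin{proof}
See \Cref{sec:pfalg}.
\end{proof}

\begin{remark}
The factor in \Cref{thm:alg} is large, so the bound is informative only at high precision. It is nevertheless independent of $\kappa$ and smaller than the factors that \Cref{thm:main} excludes. At this accuracy, $r$ complex nodes are easy to find, $2r$ directions are easy to find, and $r+r^{1-\delta}$ directions are hard to find. The input $\bff$ may be the output of any Hankel completion method with a known error bound.
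\end{remark}

\section{Proofs}
We use the notation of \Cref{sec:method}. Since $m\le A\le K$, quantities such as $m^{\cO(m)}$, $A$ and $1/\xi$ are at most $E^{\cO(1)}$. In the estimates used to fix $C_0$ in \Cref{lem:complete,lem:sound}, the implied constants do not depend on $C_0$. Afterwards $C_0$ is treated as an absolute constant.

\subsection{Technical lemmas}
\begin{lemma}\label{lem:cubic}
Let $c$ be a monic real-rooted cubic with $|c(\imath)-8\imath|\le\tau\le1$. There is a sign $\chi$ such that every root is within $4\sqrt\tau$ of $\chi\sqrt3$, and the mean of the roots is within $\tau$ of $\chi\sqrt3$.
\end{lemma}
\begin{proof}
Write $c(s)=(s-\mu)^3-p(s-\mu)-t$, where $\mu$ is the mean of the roots. Since the roots are real, $p\ge0$, $|t|\le2(p/3)^{3/2}$, and every root is within $\sqrt{4p/3}$ of $\mu$. Expanding,
\begin{equation}\label{eq:cubic}
c(\imath)=\mu(3-\mu^2+p)-t+\imath(3\mu^2-1-p).
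\end{equation}
The imaginary part gives $\mu^2=3+(p+a)/3$ with $|a|\le\tau$. The real part then equals $\mu(2p-a)/3-t$, so
\[
\frac{2p}{3}\Big(|\mu|-\sqrt{p/3}\Big)\le\tau\Big(1+\frac{|\mu|}{3}\Big).
\]
From $\mu^2-p/3\ge8/3$ we get $|\mu|-\sqrt{p/3}\ge4/(3|\mu|)$ and $|\mu|\le2\mu^2/3$. Therefore
\[
8p/9\le\tau\mu^2\le\tau(10+p)/3,
\]
which gives $p\le6\tau$. It follows that $|\mu^2-3|\le7\tau/3$, and so $\big||\mu|-\sqrt3\big|\le\tau$. Finally, $\sqrt{8\tau}+\tau\le4\sqrt\tau$.
\end{proof}

For an admissible $q$ and a function $h$ analytic at the roots of $q$, define
\[
\Lambda^q(h)=\sum_{s_0:\,q(s_0)=0}\ \Res_{s=s_0}\frac{h(s)}{g(s)q(s)}.
\]

\begin{lemma}\label{lem:res}
If $q$ is admissible, then $\Lambda^q(h)=\Lambda(h)$ for all polynomials $h$ of degree at most $d$. For every polynomial $q$ of degree at most $3m$ and every $z\in Z$,
\begin{equation}\label{eq:tests}
\Lambda\Big(q\,\frac{g}{s-z}\Big)=q_{3m}-\frac{q(z)}{v(z)},\qquad \Lambda(qg)=q_{3m-1}+Sq_{3m}.
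\end{equation}
\end{lemma}
\begin{proof}
For admissible $q$, the polynomial $gq$ is monic of degree $d$, and its roots sum to $S+m(m+1)$. Expanding at infinity shows that the finite residues of $h/(gq)$ sum to $h_{d-1}+(S+m(m+1))h_d$. The residue at $z\in Z$ is $h(z)/(g'(z)v(z))$. This proves the first claim. The identities \eqref{eq:tests} follow by substitution in \eqref{eq:Lambda}, using $g_{2m-1}=-m(m+1)$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If the instance is solvable, some admissible polynomial has $3m$ distinct real roots, all in $[0,m+1]$.
\end{lemma}
\begin{proof}
Let $\chi$ be a solution. Put $c_j(s)=(s-\chi_j\alpha)^3-\xi^2(s-\chi_j\alpha)$. By \eqref{eq:cubic}, $c_j(\imath)=(8+2\xi^2)\imath$. The monic polynomial
\[
q^0(s)=\prod_{j=1}^m\eta_j^3\,c_j\Big(\frac{s-j}{\eta_j}\Big)
\]
has roots summing to $S$. For complex $s$ with $|s-j|\le3\eta_j$, the factors other than the $j$-th have product $P_j(1+\cO(mA\eta))$. Hence $|v(z)-q^0(z)|\le E^{\cO(1)}\eta^4$ on $Z$. Set
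\[
q=q^0+\sum_{z\in Z}\big(v(z)-q^0(z)\big)\ell_z,\qquad \ell_z(s)=\frac{g(s)}{g'(z)(s-z)}.
\]
The correction is real and has degree at most $2m-1\le3m-2$. Thus $q$ is admissible.

Consider the four real points $s=j+\eta_j(\chi_j\alpha+k\xi/2)$ with $k=-3,-1,1,3$. There $q^0$ alternates in sign and $|q^0|\ge\frac3{16}\xi^3\eta^3$. At the same points,
\[
|g(s)|\le E^{\cO(1)}\eta^2,\qquad |g'(z)|\ge2\eta,\qquad |s-z|\ge\eta.
\]
So $|\ell_z(s)|\le E^{\cO(1)}$ and $|q-q^0|\le E^{\cO(1)}\eta^4$. For large $C_0$, the polynomial $q$ also alternates in sign. It therefore has three distinct real roots near each $j$.
\end{proof}

Set $\gamma_0=(\eta/(m+3))^{3m}$ and $\gamma=\eta^2\gamma_0/2$. We call $g$ and the polynomials $g/(s-z)$, $z\in Z$, the \emph{test polynomials}.

\begin{lemma}[Soundness]\label{lem:sound}
Let $s_1,\dots,s_k$ be real, with $0\le k\le3m$, and let $q=\prod_i\frac{s-s_i}{1+|s_i|}$. Suppose $|\Lambda(qh)|\le\gamma$ for every test polynomial $h$. Then $k=3m$ and the instance has a solution $\chi$. Moreover, for each $j$, exactly three of the $s_i$ lie within $\eta/(8G)$ of $j+\chi_j\alpha\eta_j$.
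\end{lemma}
\begin{proof}
For $z\in Z$ we have $|z-s_i|\ge\eta$ and $|z|\le m+1$, so $1+|s_i|\le(m+3)|z-s_i|/\eta$. Thus $|q(z)|\ge\gamma_0$. Also $|v(z)|\le1$ for large $C_0$. The first identity in \eqref{eq:tests} now gives $|q_{3m}|\ge\gamma_0/2$, so $k=3m$. Dividing \eqref{eq:tests} by $q_{3m}$, the polynomial $\hat q=\prod_i(s-s_i)$ satisfies
\begin{equation}\label{eq:almost}
\Big|\frac{\hat q(z_j)}{v(z_j)}-1\Big|\le\eta^2,\qquad\Big|\sum_is_i-S\Big|\le\eta^2.
\end{equation}

Let $n_j$ be the number of roots in $(j-\frac12,j+\frac12)$. Then
\[
\eta^{n_j}2^{-3m}\le|\hat q(z_j)|\le E^{\cO(1)}\eta^3.
\]
For large $C_0$ this forces $n_j\ge3$ for all $j$, and hence $n_j=3$. For a root $s_i$ in the $j$-th interval, the same comparison gives $|z_j-s_i|\,\eta^22^{-3m}\le E^{\cO(1)}\eta^3$. Therefore $|s_i-j|\le E^{\cO(1)}\eta$.

Consequently, the factors of $\hat q(z_j)$ from the other intervals have product $P_j$, up to a relative error $E^{\cO(1)}\eta$. Let $c_j$ be the monic cubic whose roots are the three numbers $(s_i-j)/\eta_j$ from the $j$-th interval. By \eqref{eq:almost}, for large $C_0$,
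\[
|c_j(\imath)-8\imath|\le2\xi^2+E^{\cO(1)}\eta\le3\xi^2.
\]
Apply \Cref{lem:cubic}, and note that $0<\alpha-\sqrt3\le\xi^2$. We obtain a sign $\chi_j$ such that the roots of $c_j$ are within $8\xi$ of $\chi_j\alpha$, and their mean $\mu_j$ is within $4\xi^2$ of it. Since $8\xi\eta_j\le12A\eta/K\le\eta/(8G)$, the roots are located as claimed.

The second inequality in \eqref{eq:almost} reads $|\sum_jb_j\mu_j-\alpha b|\le\eta/3$. Thus
\[
\alpha\Big|\sum_j\chi_jb_j-b\Big|\le4\xi^2A+\eta/3<1.
\]
The integer $\sum_j\chi_jb_j-b$ must be zero.
\end{proof}

We now pass from the line to the circle. For $1\le c\le M$, define
\[
\omega_c=\frac{1+\imath c/M}{1-\imath c/M},\qquad \varphi_c(w)=\omega_c\frac{1+\imath w}{1-\imath w},\qquad \varphi_c^{-1}(\zeta)=-\imath\,\frac{\zeta-\omega_c}{\zeta+\omega_c}.
\]
The centers $\omega_c$ lie on the circle, at angles at least $1/M$ apart. Let $I_c$ be the open arc of points at angle less than $1/(2M)$ from $\omega_c$. These arcs are disjoint. The next lemma isolates one of them with a product of Fej\'er-type filters.

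\begin{lemma}\label{lem:filter}
Let $r=3mM$ and $n\ge100r^3$. Fix $c$, at most $r+M$ directions outside $I_c$, and a function $\psi$ analytic on $|\zeta-\omega_c|\le1/n$ with $|\psi|\le1$ there. There is a polynomial $T$ with $\deg T<n/2$ and $\|T\|_1\le n^{\cO(m)}$ such that:
\begin{itemize}
\item $T$ vanishes at the given directions, and to order at least $d+1$ at each $\omega_{c'}$, $c'\ne c$;
\item $T-\psi$ vanishes to order at least $d+1$ at $\omega_c$.
\end{itemize}
\end{lemma}
\begin{proof}
The first item prescribes at most $J=10mM$ zeros, counted with multiplicity, all outside $I_c$. Let $L=10MJ$ and $D(\zeta)=L^{-1}\sum_{k<L}\zeta^k$. Define
\[
\Phi(\zeta)=\prod_{a}\Big[(\zeta/a)^{L-1}-D(\zeta/a)^2\Big],
\]
where $a$ runs over the prescribed zeros with multiplicity. On the circle, each factor has modulus $1-|D(\zeta/a)|^2\in[0,1]$ and vanishes at $a$. Hence $\Phi$ has the required zeros and $\|\Phi\|_2\le1$. Since $|D(\omega_c/a)|\le2\pi M/L$, we have $|\Phi(\omega_c)|\ge1-J(2\pi M/L)^2\ge1/2$. Also
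\[
\deg\Phi+d\le2000m^2M^3+5m<n/2.
\]

On the disc $|\zeta-\omega_c|\le1/(12n^2)$ we have $|\Phi'|\le3n^2$, and so $|\Phi|\ge1/4$. Let $h$ be the Taylor polynomial of degree $d$ of $\psi/\Phi$ at $\omega_c$. Cauchy's estimates give $\|h\|_1\le4\sum_{k\le d}(24n^2)^k$. Take $T=\Phi h$.
\end{proof}

The last two lemmas serve the algorithm.

\begin{lemma}\label{lem:inverse}
Let $p$ be monic of degree $k<n$, with distinct roots $\zeta_i$. Every $\bx\in\C^n$ is within $n^k\|p\star\bx\|_2$ of the span of the vectors $\ba(\zeta_i)$.
\end{lemma}
\begin{proof}
The recurrence $x_{t+1}-\zeta_ix_t=e_t$ can be solved forward from zero if $|\zeta_i|\le1$, and backward from zero otherwise. The solution matrix has entries of modulus at most $1$, so its norm is at most $n$. Composing $k$ such matrices gives a right inverse of $\bx\mapsto p\star\bx$ with norm at most $n^k$. The kernel of this map is the stated span.
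\end{proof}

\begin{lemma}\label{lem:dp}
If the $2r$ points $\zeta_i,\hat\zeta_j$ are distinct, then $\Psi$ can be minimized within a factor $(2r)^{2r}$ in $\cO(r^3)$ operations.
\end{lemma}
\begin{proof}
We use single-linkage clustering. Build a minimum spanning tree on the $2r$ points, and split it recursively by deleting a longest edge. If an edge of length $\Delta$ splits a cluster $U$ into $U'$ and $U''$, then
\[
\Delta\le|a'-a''|\le2r\Delta\qquad\text{for all } a'\in U',\ a''\in U''.
\]
The lower bound follows from minimality of the tree, and the upper bound from the path joining $a'$ to $a''$. Replace each such distance by $\Delta$. This lowers $\Psi$ by a factor between $1$ and $(2r)^{2r}$.

The modified objective can be minimized exactly. Let $V(U,k)$ be its minimum when only points of $U$ are used and the multiplicities sum to $k$. At a leaf $\hat\zeta_j$, $V=0$. At a leaf $\zeta_i$, $V=W_i$ for $k=0$ and $V=\infty$ for $k>0$. At a split,
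\[
V(U,k)=\min_{k'+k''=k}\max\big\{V(U',k')\Delta^{2k''},\ V(U'',k'')\Delta^{2k'}\big\}.
\]
There are $\cO(r)$ splits, each costing $\cO(r^2)$ operations.
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{prop:red}}{Proposition 1} (the reduction)}\label{sec:pfred}
\begin{proof}
\textbf{Step 1: the signals.}
Let $u$ be the admissible polynomial of the form $s^{3m}-Ss^{3m-1}+(\text{degree}<2m)$. Lagrange interpolation on $Z$ computes it in polynomial time and gives $\|u\|_1\le E^{\cO(1)}$.

Call a sequence $\lambda=(\lambda_k)_{k\ge0}$ an \emph{extension} if $\lambda_k=\Lambda(s^k)$ for $k\le d$ and $|\lambda_k|\le R^{k+1}$ for all $k$. For a suitable $R=E^{\cO(1)}$, the following are extensions:
\begin{enumerate}[(E1)]
\item the moments of $\Lambda$, continued by zeros;
\item $\lambda_k=\Lambda^u(s^k)$;
\item the moments of the combination of evaluations at $0,1,\dots,d$ that represents $\Lambda$;
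\item $\lambda_k=\Lambda^q(s^k)$, with $q$ from \Cref{lem:complete}, if the instance is solvable.
\end{enumerate}
Indeed, $|g'(z)v(z)|\ge\eta^4$, so $|\Lambda(s^k)|\le E^{\cO(1)}$ for $k\le d$. This gives the bound for (E1) and (E3). For (E2) and (E4), use \Cref{lem:res} for the first $d+1$ moments. For the growth bound, integrate over a circle whose radius exceeds the moduli of all poles by $1$, and subtract the residues on $Z$. We take $R$ larger than this radius.

Let $\Gamma=(nE)^m$ and $B=\Gamma^{C_1}$, where $C_1$ is a large absolute integer. No implied constant in Steps 1--3 depends on $C_1$. Put
\[
\rho=\frac1{3GB^2},\qquad\varepsilon=2B\rho^{d+1}.
\]
For a polynomial $T$ of degree less than $n$, write $T(\varphi_c(w))=\sum_kT_{c,k}w^k$. On $|w|\le1/(2n)$ we have $|\varphi_c(w)|^{n-1}\le3$, so $|T_{c,k}|\le3(2n)^k\|T\|_1$. Each extension thus defines a signal by
\begin{equation}\label{eq:signal}
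\bx^\lambda(T)=\sum_{c=1}^M\sum_{k\ge0}T_{c,k}\,\rho^k\lambda_k .
\end{equation}
Let $\bx^0$ be the signal of (E1). Since $2n\rho R\le1/2$, summing geometric series gives
\begin{equation}\label{eq:close}
\|\bx^\lambda\|_2\le B,\qquad\|\bx^\lambda-\bx^0\|_2\le\Gamma^{\cO(1)}\rho^{d+1}\le\varepsilon/2.
\end{equation}

Let $\by$ be the signal of (E2), so that $y_t=\sum_c\Lambda^u\big(\varphi_c(\rho s)^t\big)$. Each summand is the coefficient of $s^{3m-1}$ in the reduction of $\varphi_c(\rho s)^t/g(s)$ modulo $u$. Hence $\by$ has entries in $\Q[\imath]$ and is computable in polynomial time.

If $\lambda_k=\sum_ia_is_i^k$ with real $s_i$, then \eqref{eq:signal} is the signal $\sum_{c,i}a_i\,\ba(\varphi_c(\rho s_i))$, and its nodes lie on the circle. Thus (E3) gives a signal with $M(d+1)\le2r$ directions, and (E4) gives one with $r$ directions. By \eqref{eq:close}, both are within $\varepsilon$ of $\by$. This proves (b).

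\smallskip\noindent\textbf{Step 2: every good fit encodes a solution.}
Let $\bx\in\cS_{r+M-1}$ satisfy $\|\bx-\by\|_2\le G\varepsilon$. Then
\[
\|\bx-\bx^0\|_2\le3GB\rho^{d+1}=\rho^d/B.
\]
Since $r+M-1<M(3m+1)$, some arc $I_c$ contains at most $3m$ of the directions of $\bx$. Write them as $\zeta_i=\varphi_c(\rho s_i)$ with real $s_i$. Let $q$ be as in \Cref{lem:sound}, and let $Q(\zeta)=\prod_i(\zeta-\zeta_i)$. For a test polynomial $h$, set
\[
\psi(\zeta)=\frac{\rho^d\,(qh)\big(\varphi_c^{-1}(\zeta)/\rho\big)}{\|h\|_1\,Q(\zeta)} .
\]
The singularities at the $\zeta_i$ are removable. On $|\zeta-\omega_c|\le1/n$ we have $|\varphi_c^{-1}(\zeta)|\le1$ and
\[
\big|\varphi_c^{-1}(\zeta)-\rho s_i\big|=\frac{2|\zeta-\zeta_i|}{|\zeta+\omega_c|\,|\zeta_i+\omega_c|}\le|\zeta-\zeta_i|.
\]
Together with $\deg q\le3m$ and $\deg h\le2m$, this gives $|\psi|\le1$.

Take $T$ from \Cref{lem:filter}, vanishing at the directions of $\bx$ outside $I_c$. The polynomial $TQ$ has degree less than $n$ and vanishes at every direction of $\bx$, so $\bx(TQ)=0$. In \eqref{eq:signal} for $\bx^0(TQ)$ only the center $\omega_c$ contributes, and
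\[
\bx^0(TQ)=\rho^d\Lambda(qh)/\|h\|_1.
\]
Therefore
\[
|\Lambda(qh)|\le\rho^{-d}\|h\|_1\|TQ\|_1\|\bx-\bx^0\|_2\le\Gamma^{\cO(1)}/B\le\gamma
\]
for large $C_1$, since $\gamma\ge\Gamma^{-\cO(1)}$. \Cref{lem:sound} now proves (c).

For (d), let $\chi$ be the unique solution. By \Cref{lem:sound}, every direction list in question consists of $m$ triples. In the coordinate $s$, the $j$-th triple is within $\eta/(8G)$ of $j+\chi_j\alpha\eta_j$. The angle of $\varphi_1(\rho s)$ has derivative in $[\rho,2\rho]$ for $|\rho s|\le1$, so we may take $\beta_0=\rho\eta/(2G)$. An angular error of $G\beta_0$ moves $s$ by at most $\eta/2$. Since $\eta/2+\eta/8<\alpha\eta_j$, the estimates near $j$ all lie on the side of $j$ given by $\chi_j$. This recovers $\chi$.

\smallskip\noindent\textbf{Step 3: the Hankel matrix.}
The signal $\by$ annihilates all multiples of the monic polynomial of degree $r$ whose roots are $\varphi_c(\rho s_0)$, where $1\le c\le M$ and $s_0$ runs over the roots of $u$ with multiplicity. Hence $\rank(\cH\by)\le r$.

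For the lower bound on $\sigma_r$ we use the classical inversion of a Hankel matrix by a Bezoutian. Let
\[
N(s,t)=\frac{u(s)g(t)-u(t)g(s)}{s-t}.
\]
For $\deg h<3m$ and $u(t)\ne0$, partial fractions give
\[
\Lambda^u\big(h\,N(\cdot,t)\big)=u(t)\sum_{u(s_0)=0}\Res_{s=s_0}\frac{h(s)}{u(s)(t-s)}=h(t).
\]
Thus the coefficient matrix of $N$ is the inverse of $[\Lambda^u(s^{j+k})]_{0\le j,k<3m}$. The total degree of $N$ is at most $d-1$. Consequently the matrix $\bm{B}=[\rho^{j+k}\Lambda^u(s^{j+k})]_{0\le j,k<3m}$ satisfies
\[
\|\bm{B}^{-1}\|_2\le E^{\cO(1)}\rho^{-(d-1)}.
\]
Let $\bm{B}^0$ be $\bm{B}$ with the entries $j+k>d$ set to zero. Then $\|\bm{B}-\bm{B}^0\|_2\le\Gamma^{\cO(1)}\rho^{d+1}$.

For $1\le c\le M$ and $0\le j<3m$, let $T^{c,j}$ be given by \Cref{lem:filter} with $\psi=(\varphi_c^{-1})^j$. The $r\times r$ matrix $[\bx^0(T^{c,j}T^{c',k})]$ is block diagonal, with $M$ blocks equal to $\bm{B}^0$. It is obtained by multiplying $\cH\bx^0$ on both sides by matrices of norm at most $\Gamma^{\cO(1)}$. Using \eqref{eq:close} and $\|\cH\bx\|_2\le\sqrt n\|\bx\|_2$, we get, for large $C_1$,
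\[
\sigma_r(\cH\by)\ge\Gamma^{-\cO(1)}\rho^{d-1}-\Gamma^{\cO(1)}\rho^{d+1}\ge\rho^{d-1}/B\ge G\varepsilon .
\]
Now fix $C_1$. Both ratios in (a) are at most $\sqrt nB/\varepsilon$, whose logarithm is $\cO(m\log(G\Gamma))$. This is the bound stated in (a).
\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:main,thm:gauss,thm:exact}}{Theorems 1--3} (hardness)}\label{sec:pfhard}
We use the textbook reduction from 3-SAT to \textsc{Subset Sum} \cite[Section 34.5.5]{clrs}. It preserves the number of solutions, and both $m$ and $\log A$ are linear in the number of variables plus clauses. By \cite{ipz}, ETH excludes running time $2^{o(m)}$ on these instances. By \cite{vv}, a randomized polynomial-time algorithm that finds the solution whenever it is unique would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

\begin{proof}[Proof of \Cref{thm:main} and \Cref{cor:eth}]
Apply \Cref{prop:red} and take $\bff=\by$. For \Cref{thm:main}, choose
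\begin{equation}\label{eq:params}
M=(3m)^{\lceil1/\delta\rceil},\qquad n=100r^{\lceil3/\delta\rceil},\qquad G=100n\,2^{n^C}.
\end{equation}
Then $r\le n^\delta$. Also $r^\delta>3m$, so $r^{1-\delta}<M$. The reduction runs in polynomial time, and parts (a)--(c) of the proposition give the theorem.

For \Cref{cor:eth}(a), take $M=1$, $n=100r^3$ and $G=2^{n^C}$, so that $r=3m$. For (b), take $M=2^{\lceil\sqrt m\rceil}$, $n=100r^3$ and $G=n^C$. Then $\log n$ and $\log r$ are of order $\sqrt m$. For large $m$ we have $r/\log^3r\le M-1$. The ratios in \Cref{prop:red}(a) are at most $\exp(\cO(m^4))=\exp(\cO(\log^8n))$. A polynomial-time algorithm would decide the instance in time $2^{\cO(\sqrt m)}$, contradicting ETH.
\end{proof}

\begin{proof}[Proof of \Cref{thm:gauss}]
Set $\nu=10\varepsilon$, and run the supposed algorithm on $\by+\nu\bm{w}$. The digits it reads can be sampled in polynomial time with negligible total variation error. If $\|\by-\bxs\|_2\le\varepsilon$, Pinsker's inequality bounds the total variation distance between $\by+\nu\bm{w}$ and $\bxs+\nu\bm{w}$ by $\varepsilon/(\sqrt2\nu)<0.08$. The output is therefore correct for $\bxs$ with probability at least $0.55$.

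For (a), use the parameters \eqref{eq:params}. If the instance is solvable, \Cref{prop:red}(b) supplies such an $\bxs$ in $\cS_r$. Otherwise it supplies one in $\cS_{2r}$. By part (c), the distance of the latter to $\cS_{r+M-1}$ is at least $(G-1)\varepsilon\ge2^{n^C}\nu$. A majority vote over independent runs decides the instance.

For (b), take an instance with a unique solution, $M=1$, $n=100r^3$ and $G=100n\,2^{n^C}$. Let $\bxs\in\cS_r$ be the signal of (E4), which has exactly $r$ sources. Every signal within $4\nu\sqrt n$ of $\bxs$ is within $G\varepsilon$ of $\by$. By \Cref{prop:red}(d), $\beta(\bxs,\nu)\le\beta_0$, and a correct output reveals the solution.
\end{proof}

\begin{proof}[Proof of \Cref{thm:exact}]
Call $h\mapsto h(s_0)$ for real $s_0$, and $h\mapsto h_d$, the \emph{real evaluations}. We claim that $\Lambda$ is a combination of at most $3m$ real evaluations if and only if the instance is solvable. The claim holds whether real or complex weights are allowed.

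If the instance is solvable, \Cref{lem:res,lem:complete} give
\[
\Lambda(h)=\sum_{i=1}^{3m}\frac{h(s_i)}{g(s_i)q'(s_i)},
\]
with real nodes and real weights. Conversely, given such a combination, form $q$ from its finite nodes as in \Cref{lem:sound}. If $h\mapsto h_d$ is used, then $\deg q<3m$. In either case $\Lambda(qh)=0$ whenever $\deg h\le2m$, and \Cref{lem:sound} gives a solution.

For (a), take $F(X,Y)=\Lambda\big((X+sY)^d\big)$. This linear bijection from functionals to forms sends the real evaluations to $(X+s_0Y)^d$ and $Y^d$. So the real Waring rank of $F$ is at most $3m$ exactly when the instance is solvable.

For (b), take $n=d+1$ and $x_t=\Lambda\big((1+\imath s)^t(1-\imath s)^{d-t}\big)$. This is again a linear bijection. It sends evaluation at $s_0$ to a nonzero multiple of $\ba\big(\frac{1+\imath s_0}{1-\imath s_0}\big)$, and $h\mapsto h_d$ to a nonzero multiple of $\ba(-1)$. So $\bx\in\cS_{3m}$ exactly when the instance is solvable.
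\end{proof}

\subsection{Proof of \texorpdfstring{\Cref{thm:alg}}{Theorem 4} (recovery guarantee)}\label{sec:pfalg}
\begin{proof}
The operation count follows from \Cref{lem:dp} and the cost of least squares. The Gaussian law of $q$ is nondegenerate. Hence, almost surely, $\deg q=r$ and the $2r$ points $\zeta_i,\hat\zeta_i$ are well defined and distinct.

\smallskip\noindent\textbf{Step 1: the random polynomial.}
Let $q_\star$ be the monic polynomial of degree $r$ whose roots are the directions of $\bxs$. Then $q_\star\star\bxs=\bm0$ and $\|q_\star\|_1\le2^r$. Define
\[
\|p\|_{\bm Y}^2=\|p\|_2^2+\varepsilon^{-2}\|\bm{Y}p\|_2^2 .
\]
The polynomial $q$ is a standard Gaussian vector for this norm, and $\|q_\star\|_{\bm Y}^2\le2\cdot4^r$. So $q=q_\perp+tq_\star$, where $t$ is a complex Gaussian independent of $q_\perp$, with density at most $4^r$. Let $R_0=1+6\cdot2^r\sqrt{10(r+1)}$. We claim that each of the following events has probability at least $0.9$:
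\begin{equation}\label{eq:events}
\|q\|_{\bm Y}^2\le10(r+1),\qquad |q_r|\ge\frac{2^{-r}}6,\qquad\sum_{i:\,|\zeta_i|\le R_0}\Big|\frac{q_\star(\zeta_i)}{q'(\zeta_i)}\Big|^2\le10\pi\,4^rR_0^2 .
\end{equation}
The first is Markov's inequality. The second follows from the bound on the density of $t$.

For the third, fix $q_\perp$ and let $\Theta=-q_\perp/q_\star$. The roots of $q$ at which $q_\star\ne0$ are solutions of $\Theta(\zeta)=t$, and at them $|q_\star/q'|=1/|\Theta'|$. Changing variables from $t$ to $\zeta$ gives
\[
\int_\C\ \sum_{\zeta:\ \Theta(\zeta)=t,\ |\zeta|\le R_0}|\Theta'(\zeta)|^{-2}\,\mathrm{d}^2t\le\pi R_0^2 .
\]
The sum in \eqref{eq:events} therefore has expectation at most $\pi4^rR_0^2$, and Markov's inequality applies.

Assume from now on that all three events hold. By the first two and Cauchy's root bound, all $|\zeta_i|\le R_0$. The monic polynomial $p=q/q_r$ then satisfies
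\begin{equation}\label{eq:p}
\|p\|_2\le2^{\cO(r)},\qquad\|p\star\bff\|_2\le2^{\cO(r)}\varepsilon,\qquad|q_\star(\zeta_i)|\le2^{\cO(r)}|p'(\zeta_i)|.
\end{equation}
By \Cref{lem:inverse}, both $\|\tilde\bx-\bff\|_2$ and $\|\tilde\bx-\bxs\|_2$ are at most $\varepsilon_1:=2^{\cO(r)}n^r\varepsilon$.

\smallskip\noindent\textbf{Step 2: the square of $q_\star$ is small at the complex nodes.}
Let $p^{(i)}=p/(\zeta-\zeta_i)$. By Landau's inequality,
\[
\|p^{(i)}\|_1\le2^r\prod_j\max(1,|\zeta_j|)\le2^r\|p\|_2 .
\]
The filter $q_\star p^{(i)}$ annihilates $\bxs$ and every term of $\tilde\bx$ except the $i$-th. Hence
\[
(q_\star p^{(i)})\star(\tilde\bx-\bxs)=\big[c_i\,q_\star(\zeta_i)\,p'(\zeta_i)\,\zeta_i^k\big]_{k=0}^{n-2r}.
\]
Its largest entry has modulus $W_i|q_\star(\zeta_i)p'(\zeta_i)|$, and its norm is at most $2^{\cO(r)}\varepsilon_1$. With the last inequality in \eqref{eq:p}, we obtain
\begin{equation}\label{eq:square}
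W_i|q_\star(\zeta_i)|^2\le2^{\cO(r)}\varepsilon_1\qquad\text{for all } i .
\end{equation}

\smallskip\noindent\textbf{Step 3: the output.}
Move each root $a$ of $q_\star$ to the nearest point $\hat\zeta_j$. Since $\hat\zeta_i$ is the point of the circle nearest to $\zeta_i$, for every $i$,
\[
|\zeta_i-\hat\zeta_j|\le|\zeta_i-a|+|a-\hat\zeta_i|\le2|\zeta_i-a|+|\zeta_i-\hat\zeta_i|\le3|\zeta_i-a| .
\]
By \eqref{eq:square}, the minimum of $\Psi$ is at most $2^{\cO(r)}\varepsilon_1$. The computed multiplicities thus satisfy $\Psi(\bm k)\le2^{\cO(r)}(2r)^{2r}\varepsilon_1$.

Let $Q$ be the monic polynomial whose roots are the $2r$ chosen directions. Making them distinct multiplies each factor of $|Q(\zeta_i)|$ by at most $1+1/(4r)$, so $W_i|Q(\zeta_i)|\le2\Psi(\bm k)$. It follows that $\|Q\star\tilde\bx\|_2\le2r\sqrt n\,\Psi(\bm k)$. By \Cref{lem:inverse} and $2r<n$,
\[
\|\hat\bx-\bxs\|_2\le\varepsilon+\varepsilon_1+2r\,n^{2r+1/2}\,\Psi(\bm k)\le(c_0n)^{6r}\varepsilon .\qedhere
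\]
\end{proof}

\section{Conclusion}
Recovering a low-rank Hankel matrix and recovering the directions behind it have different computational complexity when the sources are clustered. With $r$ complex nodes, or with $2r$ directions, the operation count and the stability factor can both be made independent of the condition number. With $r+r^{1-\delta}$ directions, even an exponential stability factor is NP-hard to achieve, and the difficulty persists under white noise. Three questions remain open here. We do not determine the best order between $r+r^{1-\delta}$ and $2r$. We do not know whether the factor in \Cref{thm:alg} can be made polynomial. Finally, our hard instances have at least quasi-polynomial signal-to-noise ratio, so they do not settle the case where that ratio is polynomial.

\begin{thebibliography}{99}\small
\bibitem{agy} A.~Akinshin, G.~Goldman, and Y.~Yomdin. Geometry of error amplification in solving the Prony system with near-colliding nodes. \emph{Math. Comp.}, 2021.
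\bibitem{bgy} D.~Batenkov, G.~Goldman, and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference}, 2021.
\bibitem{blekherman} G.~Blekherman. Typical real ranks of binary forms. \emph{Found. Comput. Math.}, 2015.
\bibitem{bs} J.~Brian\c{c}on and H.~Skoda. Sur la cl\^oture int\'egrale d'un id\'eal de germes de fonctions holomorphes en un point de $\C^n$. \emph{C. R. Acad. Sci. Paris S\'er. A}, 1974.
\bibitem{ccsw} D.~Cai, X.~Chen, X.~Shao, and Y.~Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977, 2026.
\bibitem{hsgd} H.~Cai, J.-F.~Cai, and J.~You. Structured gradient descent for fast robust low-rank Hankel matrix completion. \emph{SIAM J. Sci. Comput.}, 2023.
\bibitem{hsnld} H.~Cai, L.~Huang, X.~Lu, and J.~You. Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent. arXiv:2406.07409, 2024.
\bibitem{cfg} E.~J.~Cand\`es and C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
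\bibitem{ckps} X.~Chen, D.~M.~Kane, E.~Price, and Z.~Song. Fourier-sparse interpolation without a frequency gap. In \emph{FOCS}, 2016.
\bibitem{chenchi} Y.~Chen and Y.~Chi. Robust spectral compressed sensing via structured matrix completion. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{cm} Q.~Cheng and E.~Murray. On deciding deep holes of Reed--Solomon codes. In \emph{TAMC}, 2007.
\bibitem{cs} G.~Comas and M.~Seiguer. On the rank of a binary form. \emph{Found. Comput. Math.}, 2011.
\bibitem{co} P.~Comon and G.~Ottaviani. On the typical rank of real binary forms. \emph{Linear Multilinear Algebra}, 2012.
\bibitem{clrs} T.~H.~Cormen, C.~E.~Leiserson, R.~L.~Rivest, and C.~Stein. \emph{Introduction to Algorithms}. MIT Press, third edition, 2009.
\bibitem{ht} Fast and provable spectral super-resolution via low-rank Hankel-Toeplitz matrix factorization. arXiv:2612.39089, 2026.
\bibitem{fkt} D.~Foster, H.~Karloff, and J.~Thaler. Variable selection is hard. In \emph{COLT}, 2015.
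\bibitem{gv} V.~Guruswami and A.~Vardy. Maximum-likelihood decoding of Reed--Solomon codes is NP-hard. \emph{IEEE Trans. Inform. Theory}, 2005.
\bibitem{hl} C.~J.~Hillar and L.-H.~Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 2013.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 2001.
\bibitem{esprit} W.~Li, W.~Liao, and A.~Fannjiang. Super-resolution limit of the ESPRIT algorithm. \emph{IEEE Trans. Inform. Theory}, 2020.
\bibitem{moitra} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{STOC}, 2015.
\bibitem{natarajan} B.~K.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 1995.
\bibitem{shitov} Y.~Shitov. How hard is the tensor rank? arXiv:1611.01559, 2016.
\bibitem{sswz} Z.~Song, B.~Sun, O.~Weinstein, and R.~Zhang. Quartic samples suffice for Fourier interpolation. In \emph{FOCS}, 2023.
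\bibitem{tang} G.~Tang, B.~N.~Bhaskar, P.~Shah, and B.~Recht. Compressed sensing off the grid. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem{vv} L.~G.~Valiant and V.~V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 1986.
\bibitem{lrip} X.~Wu, J.-F.~Cai, Z.~Xu, and Z.~Yang. Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity. arXiv:2610.18032, 2026.
\bibitem{wu} X.~Wu, Z.~Yang, P.~Stoica, and Z.~Xu. Maximum likelihood line spectral estimation in the signal domain: A rank-constrained structured matrix recovery approach. \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{zwj} Y.~Zhang, M.~J.~Wainwright, and M.~I.~Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \emph{COLT}, 2014.
\end{thebibliography}

\end{document}
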